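# Horizon-Free Planning with Information-Processing Constraints and Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that pays Kullback-Leibler costs both for its policy and for distrusting its model is described by a free energy version of Bellman's equation. Grau-Moya, Leibfried, Genewein and Braun proved that value iteration solves this equation to relative accuracy $\epsilon$ in about $H\log(1/\epsilon)$ backups, where $H=1/(1-\gamma)$ is the horizon. Recent algorithms for general contractions lower the dependence on the horizon to $\log H$. We lower it to $\log\log H$ for arbitrary beliefs and show that this order is optimal for deterministic planners. For Dirichlet beliefs, known transitions and finite mixtures of the two, we remove the dependence altogether. For these beliefs we also approximate the undiscounted free energy rate in polynomial time, although approaching it by discounting can require a horizon that is a tower of exponentials in the number of states.

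## 1 Introduction

The basic step of dynamic programming is the backup, one application of Bellman's operator to a vector of values. Grau-Moya et al. [1] extended this operator to agents with limited information-processing resources and an optimistic or pessimistic attitude towards their Bayesian model. Their main result is that the extended operator has a unique fixed point $F^*$ and that value iteration finds it. If rewards are bounded by $\eta$, then $\|F^*\|_\infty\le\eta H$, and $\lceil\log_\gamma\epsilon\rceil\approx H\log(1/\epsilon)$ backups reduce the error to $\epsilon\eta H$.

A much better dependence on the horizon has since become available. With $n$ states, the algorithm of Chen, Li and Yannakakis for maximum-norm contractions [2] needs $O(n\log(H/\epsilon))$ backups. An algorithm of OpenAI [3], explained by Fearnley [4], makes the total work polynomial in $n$ and $\log(H/\epsilon)$. For finite concurrent games, Asadi, Chatterjee, Ibsen-Jensen and Totzke [5] reach time polynomial in $\log\log H$. This also settles the undiscounted version of those games, because a doubly exponential horizon suffices there. Their theorem does not cover the free energy equation, in which the biased belief ranges over a continuum and has an unbounded cost.

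Here we show that $O(n\log(nC/\epsilon)+n\log\log H)$ backups suffice for arbitrary beliefs, where $C$ bounds the reward and policy cost of one step. We then prove a bound that does not depend on $H$ at all, for a class of beliefs that contains the Dirichlet model of [1]. The reason is that $F^*$ can be enclosed between two vectors whose coordinate differences all lie near the scales $H,\log H,\log\log H,\dots$, of which at most $n$ are needed. Treating these scales symbolically gives a polynomial-time algorithm for $\gamma\to1$.

## 2 Background and Notation

The states are $1,\dots,n$ and the action set is finite. The vector $R_{s,a}$ lists the rewards for the successors of $(s,a)$. We divide rewards by $\eta$ and multiply the parameters $\alpha,\beta$ below by $\eta$, so that all rewards lie in $[-1,1]$. Norms are maximum norms and vector inequalities are componentwise. We read $\log\log z$ as $\log\log\max(z,3)$.

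### 2.1 The Free Energy Recursion

The agent has a prior policy $\rho(a|s)\ge\rho_{\min}>0$, where actions of prior probability zero are dropped. Its belief $\mu_{s,a}$ is any probability measure on transition vectors $\theta$. For $\alpha\in(0,\infty]$ and $\beta\in[-\infty,\infty]$, put

$$
Q_{s,a}(x)=\frac1\beta\log \mathbb E_{\mu_{s,a}}\,e^{\beta\,\theta\cdot(R_{s,a}+x)},\qquad
T_s(x)=\frac1\alpha\log\sum_a\rho(a|s)\,e^{\alpha Q_{s,a}(x)}. \tag{1}
$$

Infinite parameters and $\beta=0$ are understood as limits. The operator of [1] is $BF=T(\gamma F)$, and a *backup* is one evaluation of $B$. The map $T$ is monotone, commutes with adding constants and satisfies $\|T(0)\|\le1$. Hence $B$ is a $\gamma$-contraction and $\|F^*\|\le H$.

For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a vector $F$ with $\|F-F^*\|\le\epsilon H$. We assume $\gamma\ge1/2$, since otherwise value iteration needs only $O(\log(1/\epsilon))$ backups. We set $C=1+\alpha^{-1}\log(1/\rho_{\min})$ for $\beta<0$, and $C=1$ for $\beta\ge0$.

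### 2.2 Regular Beliefs

A problem is *$K$-regular* if $\alpha\ge1/K$, $\rho_{\min}\ge1/K$, $1/K\le|\beta|\le K$, and every belief is a finite mixture, with weights at least $1/K$, of components of two kinds:

- a point mass at a transition vector whose positive entries are at least $1/K$;
- a Dirichlet distribution on a set $J$ of successors, with parameters $\Phi_j\ge1$ and total $N=\sum_j\Phi_j\le K$.

The grid worlds of [1] have this form. The Bayesian case $\beta=0$ reduces to it by replacing each belief with a point mass at its mean and setting $\beta=-1$. The number $K$ does not involve $\gamma$.

## 3 Bracketing the Free Energy

Put $t=H-1\ge1$, $\delta=\epsilon/10$ and $x=\gamma F$, and define

$$
G(x)=T(x)-x,\qquad \operatorname{res}(x)=G(x)-x/t=BF-F.
$$

The map $G$ is unchanged when a constant is added to $x$. The vector $x^*=\gamma F^*$ satisfies $G(x^*)=x^*/t=(1-\gamma)F^*\in[-1,1]^n$.

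If $s$ maximizes $y-x$, then $y-y_s\le x-x_s$, so $G_s(y)\le G_s(x)$. Therefore

$$
\operatorname{res}_s(x)\ \ge\ \operatorname{res}_s(y)+(y_s-x_s)/t. \tag{2}
$$

In particular, $\operatorname{res}(y)\ge0$ implies $y\le x^*$, and $\operatorname{res}(y)\le0$ implies $y\ge x^*$.

For $\beta\ge0$ we work in Sections 3 and 4 with the reflected operator $x\mapsto-T(-x)$. It has the form (1) with $R,\alpha,\beta$ negated, its solution is $-x^*$, and each of its backups costs one backup of $B$. With this convention every $Q_{s,a}$ is concave, and

$$
G(cx)\le cG(x)+(c-1)C\quad(c\ge1),\qquad G(cx)\ge cG(x)-(1-c)C\quad(0<c\le1). \tag{3}
$$

To see this, note that a concave $f$ with $f(0)\ge-1$ satisfies $f(cx)\le cf(x)+c-1$ for $c\ge1$. The reflected operator is concave, so this applies to it directly. For $\beta<0$ it applies to each $Q_{s,a}$, and the outer mean $\mathcal M$ in (1) satisfies

$$
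\mathcal M(cq)\le \mathcal M(q)+(c-1)\max_aq_a\le c\mathcal M(q)+(c-1)\alpha^{-1}\log(1/\rho_{\min}).
$$

This proves the first inequality in (3). The second is the first applied to $cx$ and $1/c$.

Call $\ell$ a *lower end* if $\operatorname{res}(\ell)\ge2\delta$ and $\|\ell-x^*\|\le\epsilon t$. Call $u$ an *upper end* if $\operatorname{res}(u)\le-2\delta$ and $\|u-x^*\|\le\epsilon t$. The pair $(\ell,u)$ is then a *bracket*, and any $x$ with $\ell\le x\le u$ gives the $\epsilon$-solution $x/\gamma$.

A vector $\sigma\in\{\pm1\}^n$ is *admissible at $x$* if $\sigma_s$ is the sign of $\operatorname{res}_s(x)$ whenever $|\operatorname{res}_s(x)|\ge2\delta$. One backup, even with error $\delta$, supplies such a vector. By (2), every bracket satisfies

$$
\ell_s-x_s=\max_j(\ell_j-x_j)\ge0\ \Rightarrow\ \sigma_s=1,\qquad
x_s-u_s=\max_j(x_j-u_j)\ge0\ \Rightarrow\ \sigma_s=-1. \tag{4}
$$

### 3.1 Free Energy Search Algorithm

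Suppose that a finite set $\mathcal V$ is known to contain both ends of a bracket. For $(\ell,u)\in\mathcal V^2$ define

$$
L_{\ell,u}(x)=\max\{0,\ \max_s(\ell_s-x_s),\ \max_s(x_s-u_s)\}.
$$

The following procedure is the idealized betting scheme behind [3], described in [4, Section 3.3]. Our task will be to make $\mathcal V$ small.

> **Algorithm 1.** Give every pair in $\mathcal V^2$ weight $1$. Repeat $2\lfloor2\log_2|\mathcal V|\rfloor+1$ times:
>
> 1. Choose $x$ minimizing the weighted sum of the functions $L_{\ell,u}$.
> 2. Use one backup to obtain a vector $\sigma$ admissible at $x$.
> 3. Multiply the weight of each pair by $1-d$, where $d\in\{-1,0,1\}$ is the one-sided derivative of $L_{\ell,u}$ at $x$ in direction $\sigma$.
>
> Return the coordinatewise median of the chosen points, divided by $\gamma$.

## 4 Convergence

We first count backups for arbitrary beliefs (Theorem 1) and for regular beliefs (Theorem 2). We then bound the remaining work (Theorem 3) and pass to the undiscounted limit (Theorem 4).

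**Theorem 1.** *For arbitrary beliefs, an $\epsilon$-solution can be found deterministically with $O(n\log(nC/\epsilon)+n\log\log H)$ backups.*

The proof rests on Propositions 1 and 2.

**Proposition 1.** *If $\mathcal V^2$ contains a bracket, Algorithm 1 returns an $\epsilon$-solution.*

*Proof.* The weighted sum is nonnegative, convex and piecewise linear, so it has a minimizer. Its directional derivatives there are nonnegative, so the total weight never increases. By (4), a bracket $(\ell,u)$ has $d=0$ when $\ell\le x\le u$, and $d=-1$ otherwise. The second event doubles its weight and can therefore occur at most $\log_2|\mathcal V|^2$ times. More than half of the chosen points lie between $\ell$ and $u$, and so does their median. ∎

The *gaps* of a vector with sorted coordinates $y_1\le\dots\le y_n$ are $D_i=y_{i+1}-y_i$. Let $\|y-x^*\|\le\delta t$. We call $y$ a *lower surrogate* if $G(y)\ge G(x^*)-\delta$, and an *upper surrogate* if $G(y)\le G(x^*)+\delta$. Let $\kappa$ be the largest power of two not exceeding $\delta/(4nC)$.

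The next proposition adapts the rounding of [5, Section 4], with (3) taking the place of bounded payoffs.

**Proposition 2.** *Let $y$ be a lower (upper) surrogate with gaps $D_i$. Let $0<\tau_0\le\delta t$ and $0<\tau_i\le\kappa\max(1,D_i)$. Then there is a lower (upper) end whose smallest coordinate is a multiple of $\tau_0$ and whose $i$th gap is a multiple of $\tau_i$ in $[0,2\max(1,D_i)]$.*

*Proof.* Number the states so that $y$ is sorted. In the lower case put $c_i=1-(n-i)\kappa$, and round $c_{i+1}D_i$ down to a multiple $D_i'$ of $\tau_i$. Then

$$c_iD_i-\kappa\le D_i'\le c_{i+1}D_i.$$

Let $y'$ have these gaps and $y_1'=y_1$. Summing over the gaps between $s$ and $j$ gives $y_j'-y_s'\ge c_s(y_j-y_s)-n\kappa$, on either side of $s$. Monotonicity and (3) yield

$$
G_s(y')\ge c_sG_s(y)-n\kappa(C+1)\ge G_s(x^*)-\delta-n\kappa(C+3)\ge G_s(x^*)-2\delta.
$$

Since $\sum_iD_i\le3t$, we also have $\|y'-y\|\le n\kappa(3t+1)\le\delta t$. Thus $\operatorname{res}(y')\ge-4\delta$. Subtract from $y'$ a constant in $[6\delta t,7\delta t]$ that makes its first coordinate a multiple of $\tau_0$. The result has residual at least $2\delta$ and lies within $9\delta t$ of $x^*$.

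In the upper case put $c_i=1+(n-i)\kappa$ and round up, so that $c_{i+1}D_i\le D_i'\le c_iD_i+\kappa$. Then $y_j'-y_s'\le c_s(y_j-y_s)+n\kappa$. The first inequality in (3) gives $G(y')\le G(x^*)+2\delta$, and we add the constant instead of subtracting it. ∎

*Proof of Theorem 1.* In Proposition 2, let $\tau_0$ be the largest power of two not exceeding $\delta t$. Let $\tau_i=\kappa2^{e_i}$, where $e_i=\lfloor\log_2\max(1,D_i)\rfloor$.

Suppose that all $e_i$ lie in a known set $\mathcal E$. Let $\mathcal V$ consist of the vectors whose smallest coordinate is a multiple of $\tau_0$ in $[-2t,2t]$ and whose gaps have the form $m\kappa2^e$, with an integer $0\le m\le4/\kappa$ and $e\in\mathcal E$. This set contains both ends, and

$$|\mathcal V|\le n!\,(8/\delta+1)\big((4/\kappa+1)|\mathcal E|\big)^{n-1}.$$

Algorithm 1 therefore uses

$$
O\big(n\log(nC/\epsilon)+n\log|\mathcal E|\big) \tag{5}
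$$

backups. The vector $x^*$ is a surrogate of both kinds and its gaps are at most $2t$. So we may take $\mathcal E=\{0,\dots,\lfloor\log_2(2t)\rfloor\}$. ∎

**Theorem 2.** *For a $K$-regular problem and every discount factor $\gamma<1$, an $\epsilon$-solution can be found deterministically with*

$$O\big(n\log(nC/\epsilon)+n\log\log K\big)$$

*backups.*

We prove this through Propositions 3 and 4. Increasing $K$ if necessary, we assume that it is an integer with $K\ge\max(n,1/\delta)\ge20$. This does not change the bound.

Number the states so that $x^*$ is sorted, and consider vectors $x$ sorted in the same order. Each component $\nu$ of a belief $\mu_{s,a}$ defines a *term*

$$
q=\frac1\beta\log\mathbb E_\nu\,e^{\beta\,\theta\cdot(R_{s,a}+x)}-x_s .
$$

Since $\beta<0$ under our convention, $q$ is a concave function of the gap vector $D$. The value $G_s$ is obtained from the terms at $s$ by two nested log-mean-exponentials with weights at least $1/K$.

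**Proposition 3.** *Every term at $s$ has the form $q(D)=\sum_iw_iD_i+\varphi(D)$. Here $w_i\le0$ for $i<s$, $w_i\ge0$ for $i\ge s$, and $|w_i|\in\{0\}\cup[1/K,1]$. The function $\varphi$ is nondecreasing. For some set $I$ of indices, writing $D_I=\max(\{1\}\cup\{D_i:i\in I\})$, it satisfies*

$$
K^{-1}\log D_I-2\le\varphi(D)\le K^2(1+\log D_I), \tag{6}
$$

$$
\varphi(cD)\le\varphi(D)+2K^2(c-1)\qquad(c\ge1). \tag{7}
$$

*Proof.* For a point mass, $\theta\cdot x-x_s=\sum_iw_iD_i$, with $w_i=\sum_{j>i}\theta_j$ for $i\ge s$ and $w_i=-\sum_{j\le i}\theta_j$ for $i<s$. Take $\varphi=\theta\cdot R_{s,a}$ and $I=\emptyset$.

For a Dirichlet component let $m=\min J$ and $I=\{m,\dots,\max J-1\}$. Take $x_m-x_s$ as the linear part. The remainder $\varphi$ is concave and nondecreasing. It differs by at most $1$ from

$$
\varphi_0(D)=-|\beta|^{-1}\log\mathbb E\,e^{-\theta\cdot v}\ge0,\qquad v_j=|\beta|(x_j-x_m).
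$$

For $c\ge1$ we have

$$
\mathbb E\,e^{-c\,\theta\cdot v}\ge c^{-N}\,\mathbb E\,e^{-\theta\cdot v}. \tag{8}
$$

Indeed, restrict the left integral to $\sum_{j\ne m}\theta_j\le1/c$ and substitute $\theta_j=\theta_j'/c$ for $j\ne m$. This produces the factor $c^{\Phi_m-N}$, and $\theta_m^{\Phi_m-1}\ge(\theta_m')^{\Phi_m-1}$.

Thus $\varphi_0(cD)\le\varphi_0(D)+K^2\log c$. Together with $\varphi_0(D/D_I)\le n$, this gives the upper bound in (6). Concavity gives

$$\varphi(cD)-\varphi(D)\le2(c-1)\big(\varphi(D)-\varphi(D/2)\big)\le2(c-1)(2+K^2\log2),$$

which implies (7).

For the lower bound assume $D_I>1$ and let $j=\max J$. The law of $\theta_j$ has a nondecreasing likelihood ratio with respect to $\mathrm{Beta}(1,K)$, whose density is at most $K$. Hence $\mathbb E\,e^{-\theta\cdot v}\le K/v_j\le K^2/D_I$. As $\varphi_0\ge0$ and $|\beta|\le K$, it follows that $\varphi_0\ge K^{-1}\log(D_I/K^2)\ge K^{-1}\log D_I-1$. ∎

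Define nonincreasing *scales* and three constants by

$$
S_0=t,\quad S_{r+1}=1+\log S_r\ \ (0\le r\le n-2),\quad S_n=1,
$$

$$
\zeta=K^{-7},\qquad P=K^{13},\qquad A=P^{n+1}.
$$

Note that $1+\log(AP)\le P$. A gap $D_i$ is *attached* to $S_r$ if $S_r/A\le\max(1,D_i)\le AS_r$.

The gaps of $x^*$ need not be attached to any scale. The central step is that they can be raised to the scales for a lower surrogate, and lowered to the scales for an upper one.

**Proposition 4.** *There are a lower and an upper surrogate all of whose gaps are attached to scales.*

*Proof.* **Reduction to terms.** Consider a log-mean-exponential with parameter $a\ge1/K$ and weights at least $1/K$. Let $Y>0$ and $Y'=K^3/3$. We claim that clipping its arguments at $\pm(Y+Y')$ changes its value, clipped at $\pm Y$, by at most $K^{-2}$.

If some argument exceeds $Y+Y'$, both values are at least $Y+Y'-K\log K\ge Y$. Otherwise the sum of exponentials grows by at most $e^{-a(Y+Y')}$. The clipped value then grows by at most $a^{-1}e^{-aY'}\le K^{-2}$. Negative parameters are symmetric and infinite ones are limits.

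Write $[q]$ for $q$ clipped at $\pm K^3$. Apply the claim once to the inner mean, with $Y=2K^3/3$, and twice to the outer mean, with $Y=K^3/3$. It shows that replacing all terms by $[q]$ changes $G_s$, clipped at $\pm K^3/3$, by at most $3K^{-2}$.

Let $D$ be the gap vector of $x^*$. Since $7K^{-2}\le\delta$ and $\|G(x^*)\|\le1$, it suffices to find attached gap vectors $D^\pm$ with $\sum_i|D_i^\pm-D_i|\le\delta t$ such that every term satisfies

$$
[q(D^-)]\ge[q(D)]-K^{-2},\qquad[q(D^+)]\le[q(D)]+K^{-2}. \tag{9}
$$

The surrogates are the vectors with these gaps and first coordinate $x_1^*$.

**Raising the gaps.** Put $z_i=P^{i-n}D_i$ and call $i$ *large* if $z_i>P$. For large $i$, draw an arc $i\to j$ whenever $\log D_j\ge z_i$. Then $z_j\ge e^{z_i}/A>z_i$, so $j$ is large and there are no cycles. Let $r(i)\le n-2$ be the length of a longest path from $i$. If $z_j\ge z_i$, every successor of $j$ is a successor of $i$, so $r(j)\le r(i)$. Set

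$$
f_i=\begin{cases}P^{i-n}S_{r(i)}&\text{if }i\text{ is large},\\0&\text{otherwise},\end{cases}
\qquad D^-=(1-\zeta)D+\zeta f.
$$

The total change is at most $\zeta(n+2)t\le\delta t$.

For large $i$ we have $D_i\le AS_{r(i)}$, by induction on $r(i)$. If $r(i)=0$, then $D_i\le2t$. Otherwise the first arc of a longest path gives $D_i\le P^{n-1}\log(AS_{r(i)-1})\le AS_{r(i)}$. Since $D_i^-\ge\zeta f_i$, the gap $D_i^-$ is attached to $S_{r(i)}$. The remaining gaps are at most $P^n$ and are attached to $S_n$.

For (9) we may assume $q(D)\ge-K^3$. We show that $q(f)\ge-K^2$. Among the indices with $w_i<0$, choose one with the largest $f_i$. If there is none, or if $f_i=0$, then $q(f)\ge-2$. Otherwise $i$ is large, and the negative contributions to $\sum_jw_jf_j$ total at most $nf_i$ in absolute value.

One of the following two cases must occur, because otherwise (6) would give $q(D)\le-D_i/K+(n+K^2)D_i/P+K^2<-K^3$.

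- *Some $j$ has $w_j>0$ and $D_j\ge D_i/P$.* Then $j>i$, so $z_j\ge z_i$ and $f_j\ge Pf_i$. Hence $q(f)\ge(P/K-n)f_i-2\ge-2$.
- *Some $j\in I$ has $\log D_j\ge D_i/P$.* Then $i\to j$, so $r(j)<r(i)$ and $\log f_j\ge S_{r(i)}-1-n\log P$. Since $S_{r(i)}\ge Pf_i$, (6) gives $q(f)\ge(P/K-n)f_i-3-\log P\ge-K^2$.

Concavity now gives $q(D^-)\ge(1-\zeta)q(D)-\zeta K^2$, which implies the first half of (9).

**Lowering the gaps.** We define $z$, the arcs and $r$ afresh. Put $z_i=P^{n-i}D_i$, call $i$ *top* if $z_i\ge t$, and draw $i\to j$ whenever $\log\max(1,D_j)\le z_i$. Let $r(i)\le n-2$ be the length of a shortest path from $i$ to a top index, and put $r(i)=n$ if there is no such path. Then

$$
z_j\le z_i\ \Rightarrow\ S_{r(j)}\le S_{r(i)},\qquad\quad i\to j\ \Rightarrow\ 1+\log S_{r(j)}\le S_{r(i)}. \tag{10}
$$

Set

$$
h_i=P^{n+1-i}S_{r(i)},\qquad D_i^+=\big(1+(n-i)\zeta\big)\min(D_i,h_i).
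$$

Call $i$ *capped* if $D_i>h_i$. Top indices are not capped, and all other gaps are below $t/P$. The total change is therefore at most $2n\zeta t+nt/P\le\delta t$.

We have $S_{r(i)}\le A\max(1,D_i)$. This is clear for $r(i)\in\{0,n\}$. Otherwise, induction along a shortest path $i\to j\to\cdots$ gives

$$S_{r(i)}=1+\log S_{r(j)}\le1+\log A+z_i\le A\max(1,D_i).$$

Since also $S_{r(i)}\le h_i\le AS_{r(i)}/2$, the gap $D_i^+$ is attached to $S_{r(i)}$.

For (9) we may assume $q(D)\le K^3$. Let $\Delta$ be the largest $D_i$ with $w_i<0$, or $0$ if there is none. Again there are two cases.

*Some capped $i$ has $w_i<0$ and $D_i\ge K^{-10}\Delta$.* By (6),

$$\sum_{w_j>0}w_jD_j+K^{-1}\log D_I\le K^3+2+n\Delta\le2K^{11}D_i.$$

So $\log D_I\le PD_i$, and $D_j\le PD_i$ whenever $w_j>0$. For the latter indices $j>i$, hence $z_j\le z_i$, and (10) gives $h_j\le h_i/P$. For $j\in I$ we have $i\to j$, so (10) gives $1+\log D_I^+\le\log A+S_{r(i)}\le h_i/P$. Consequently

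$$q(D^+)\le-h_i/K+(2n+K^2)h_i/P\le-K^3.$$

*There is no such $i$.* Put $c=1+(n-s)\zeta$. If $w_i>0$, then $D_i^+\le cD_i$. If $w_i<0$ and $i$ is not capped, then $D_i^+\ge(c+\zeta)D_i$, and this applies to the gap attaining $\Delta$. The capped gaps with $w_i<0$ are below $K^{-10}\Delta$. Therefore

$$
\sum_iw_iD_i^+\le c\sum_iw_iD_i-\zeta\Delta/K+2nK^{-10}\Delta\le c\sum_iw_iD_i.
$$

Using $D^+\le(1+n\zeta)D$, (7) and $\varphi\ge-2$, we obtain $q(D^+)\le cq(D)+3K^3\zeta\le q(D)+K^{-2}$.

The second half of (9) holds in both cases. ∎

*Proof of Theorem 2.* Round the surrogates of Proposition 4 as in the proof of Theorem 1. Every exponent $e_i$ lies within $1+\log_2A$ of some $\log_2S_r$. This defines a known set $\mathcal E$ of size $O(n^2\log K)$, and (5) gives the bound. ∎

**Corollary 1.** *With $O(n)$ times as many backups as in Theorem 1 or 2, one can find a policy whose free energy is at least $F^*-2\epsilon H$.*

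*Proof.* We use a centrepoint argument in the spirit of [2, 6]. Undo the reflection if one was made. Then $\mathcal V$ or $-\mathcal V$, respectively, contains a lower end $\ell^*$. Call this set $\mathcal U$. While $\mathcal U$ is nonempty, choose $x$ minimizing

$$\sum_{\ell\in\mathcal U}\max\{0,\max_s(\ell_s-x_s)\}+\frac{|\mathcal U|}{n+1}\sum_sx_s,$$

which is piecewise linear and bounded below.

The derivative in direction $-e_s$ shows that at least $|\mathcal U|/(n+1)$ vectors satisfy the first premise of (4) at $s$. The derivative in direction $(1,\dots,1)$ shows that at least $|\mathcal U|/(n+1)$ satisfy $\ell\le x$. Perform a backup at $x$. If some $\sigma_s=-1$, delete the first group, which cannot contain $\ell^*$. Otherwise record $x$ and delete the second group.

After $O(n\log|\mathcal V|)$ rounds nothing is left, so the componentwise maximum $\bar x$ of the recorded points satisfies $\bar x\ge\ell^*$. By (2), $\operatorname{res}(\bar x)\ge-2\delta$.

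Take $\pi(a|s)\propto\rho(a|s)e^{\alpha Q_{s,a}(\bar x)}$, or a greedy policy if $\alpha=\infty$. Its operator $\sum_a\pi(a|s)\big(Q_{s,a}-\alpha^{-1}\log(\pi(a|s)/\rho(a|s))\big)$ agrees with $T_s$ at $\bar x$ and also obeys (2). Its free energy $F^\pi$ therefore satisfies $\gamma F^\pi\ge\bar x-2\delta t\ge x^*-2\epsilon t$. ∎

Algorithm 1 stores exponentially many weights. To avoid this we use the following result, which extends the search of [3]. An integer is *$(E,m)$-sparse* if it is a sum of at most $m$ numbers $\pm2^e$ with $0\le e\le E$.

**Sparse search** [5, Theorem 2.5]. *Let $\Lambda:\mathbb Z^n\to\{\pm1\}^n$ be accessible by queries. Call $(h,b)\in\{\pm1\}\times\mathbb Z^n$ consistent if $h(b_s-p_s)=\max_jh(b_j-p_j)\ge0$ always implies $\Lambda_s(p)=h$. Given $E$ and $m$, a deterministic algorithm returns $p$ with $h(b-p)\le0$ for every consistent pair whose entries $b_s$ are $(E,m)$-sparse. Its number of queries and its running time are polynomial in $n$, $m$ and $\log(E+2)$. Queries and output are written as sums of signed powers of two with exponents at most $E+m+O(\log(nm+2))$.*

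**Theorem 3.** *Let arithmetic operations, comparisons and logarithms of real numbers have unit cost. An $\epsilon$-solution can be computed with a number of backups and other operations that is polynomial in*

*(a) $n$, $\log(C/\epsilon)$ and $\log\log H$, for arbitrary beliefs;*

*(b) $n$ and $\log(K/\epsilon)$, for $K$-regular problems, independently of $\gamma$.*

*Proof.* (a) For the bracket of Theorem 1, the entries of $\ell/\kappa$ and $u/\kappa$ are sparse integers with $m=O(n\log(1/\kappa))$ and $E=O(\log(t/\kappa))$. Let $\Lambda(p)$ be admissible at $\kappa p$. By (4), the pairs $(1,\ell/\kappa)$ and $(-1,u/\kappa)$ are consistent. The search returns $p$ with $\ell\le\kappa p\le u$.

(b) We encode the scales as digit positions. Let $X=(100nA^2/\kappa)^2$, and let $k\le n$ be the first index with $S_k\le X$. Put

$$
U_r=\kappa S_r/A\ \ (r<k),\qquad U_k=\kappa/A,\qquad M=\lceil4nA^2S_k/\kappa\rceil.
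$$

Apply Proposition 2 to the surrogates of Proposition 4, with $\tau_0=U_0$ and with $\tau_i=U_{\min(r,k)}$ for a gap attached to $S_r$. The smallest coordinate and each gap then comprise at most $2A^2S_k/\kappa$ of their units. So every coordinate of $\ell$ and $u$ equals $\sum_{r\le k}d_rU_r$ with integers $|d_r|\le M/2$.

For $r<k$ we have $S_{r+1}\le\sqrt{S_r}$, and hence

$$U_r/U_{r+1}\ge S_{k-1}\ge\sqrt X\,S_k\ge2M+1.$$

Write an integer uniquely as $p=\sum_{r\le k}d_r(2M+1)^{k-r}$, with $|d_r|\le M$ for $r\ge1$ and $d_0$ unrestricted. Define $\Omega(p)=\sum_rd_rU_r$. The last display shows that $\Omega$ is increasing. Moreover, there is an integer vector $b$ with

$$\Omega(b_j)=\ell_j,\qquad\Omega(b_j-b_s)=\ell_j-\ell_s,$$

and there is a corresponding vector $b'$ for $u$. Their entries have $O(n\log M)=O(n^2\log K)$ bits, so they are sparse with polynomial parameters.

Let $\Lambda_s(p)$ be the $s$th entry of a sign vector admissible at the point

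$$
x_j=\Omega(p_s)+\Omega(p_j-p_s). \tag{11}
$$

One query thus costs $n$ backups. Suppose that $s$ maximizes $b-p$ with a nonnegative value. Then $p_s\le b_s$ and $p_j-p_s\ge b_j-b_s$ for all $j$. Hence $x_s\le\ell_s$ and $x_j-x_s\ge\ell_j-\ell_s$, and (4) gives $\Lambda_s(p)=1$. So $(1,b)$ is consistent, and by symmetry so is $(-1,b')$. The search returns $p$ with $b\le p\le b'$, and then $\ell_j\le\Omega(p_j)\le u_j$ for all $j$. ∎

**Theorem 4.** *Let every belief be a finite mixture of point masses and Dirichlet distributions whose parameters are positive integers written in unary. Let all other data be rationals written in binary, with $\alpha=\infty$ allowed. Then the free energy rate*

$$g=\lim_{\gamma\uparrow1}(1-\gamma)F^*$$

*exists. A deterministic Turing machine computes it within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. No ergodicity assumption is needed.*

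*Proof.* The problem is $K$-regular with $\log K$ polynomial in the input length, after the reduction of Section 2.2 if $\beta=0$. For all large $t$, the construction in Theorem 3(b) has $k=n$, and $M$ does not depend on $t$.

Fix a query $p$ and a state $s$. The coordinates (11) are then fixed rational combinations of $S_0,\dots,S_{n-1},1$, where each of these functions of $t$ is of smaller order than the one before. We claim that $\operatorname{res}_s(x)$ converges in $[-\infty,\infty]$ as $t\to\infty$. We also claim that in polynomial time we can identify an infinite limit or approximate a finite one within $\delta$.

The ratio $x_s/t$ has a rational limit. Log-mean-exponentials extend continuously to infinite arguments, are nonexpansive, and can be evaluated in polynomial time after subtracting the dominant argument. So it suffices to treat single terms. Point masses are immediate.

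For a Dirichlet term, the same index $j_0\in J$ minimizes $R_{s,a}^j+x_j$ for all large $t$. Put $v_j=|\beta|(R_{s,a}^j+x_j-R_{s,a}^{j_0}-x_{j_0})$, so that

$$q=R_{s,a}^{j_0}+x_{j_0}-x_s-|\beta|^{-1}\log\mathbb E\,e^{-\theta\cdot v}.$$

Let $J_0$ be the set of indices with constant $v_j$, let $N_0=\sum_{j\in J_0}\Phi_j$, and let $\mathbb E_0$ refer to the Dirichlet distribution on $J_0$. Every other $v_j$ is asymptotic to $a_jS_r$ for some rational $a_j>0$ and some $r<n$.

The normalized restriction of $\theta$ to $J_0$ is Dirichlet and independent of the other coordinates. Substituting $\theta_j=\xi_j/v_j$ in those other coordinates, dominated convergence gives

$$
\mathbb E\,e^{-\theta\cdot v}\prod_{j\in J\setminus J_0}v_j^{\Phi_j}\ \longrightarrow\ \frac{(N-1)!}{(N_0-1)!}\,\mathbb E_0\,e^{-\theta\cdot v}.
$$

Since $\log v_j=\log a_j+\log S_r+o(1)$, the term $q$ is an explicit rational combination of $S_0,\dots,S_{n-1},\log S_{n-1}$, plus a constant, plus $o(1)$. If some coefficient is nonzero, the first such coefficient determines an infinite limit. Otherwise the limit is the constant, and we must evaluate $\log\mathbb E_0e^{-\theta\cdot v}$.

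To do so, repeat each $v_j$ exactly $\Phi_j$ times, which makes $\theta$ uniform on a simplex with $N_0$ vertices. Perturb these nodes to distinct rationals. This changes the logarithm by at most the size of the perturbation. The Hermite–Genocchi formula then gives the expectation as

$$(N_0-1)!\sum_i\frac{e^{-v_i}}{\prod_{j\ne i}(v_j-v_i)}.$$

By (8), the unperturbed expectation is at least $e^{-1}(1+\max_{J_0}v_j)^{-N_0}$. Polynomially many bits of precision therefore suffice, which proves the claim.

Now run the search of Theorem 3(b), answering each query with the sign of the computed limit. There are finitely many queries, so all answers are admissible for all sufficiently large $t$. The output $p$ thus satisfies $|\Omega(p_s)/t-(1-\gamma)F^*(s)|\le\epsilon$ for all such $t$. The ratio $\Omega(p_s)/t$ tends to the rational number $\kappa d_0/A$, where $d_0$ is the leading digit of $p_s$. Every cluster point of $(1-\gamma)F^*(s)$ is within $\epsilon$ of this number. As $\epsilon$ is arbitrary, the limit exists, and we have approximated it. ∎

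## 5 Examples: Two Hard Environments

The first example shows that the horizon term in Theorem 1 cannot be improved. The second shows that Theorem 4 cannot be obtained by inserting a suitable discount factor into a bound that is polynomial in $\log\log H$. No reflection is used in this section.

### 5.1 The Role of the Horizon without Regularity

**Proposition 5.** *Let $\epsilon<1/4$. A deterministic planner that accesses the environment only through exact backups needs $\Omega(\log\log H)$ of them in the worst case. This holds already for three states, point-mass beliefs and $\alpha=\infty$.*

*Proof.* Let $m$ be the largest integer with $(12m)^{2m}\le t$. Then $m=\Theta(\log t/\log\log t)$, and we may assume $m\ge3$. Put $L_j=(12m)^{m+j}$ and $p_j=2^{j-m-1}$ for $1\le j\le m$. The environment has hidden parameters $a,b\in\{1,\dots,m-1\}$.

- State $0$ is absorbing with reward $-1$.
- State $1$ has reward $0$. The agent may wait, or choose $j\ge b$ and move to state $2$ with probability $p_j$ and to state $0$ with probability $p_jL_j/t$.
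- In state $2$, action $j$ earns $\mathbf 1[j\le a]-j/(4m)$ and moves to state $1$ with probability $1/L_j$.

With the remaining probability the state is unchanged. Writing $D=x_2-x_1$ and $z=(x_1-x_0)/t$, we have

$$
G_1=\max\Big\{0,\max_{j\ge b}p_j(D-L_jz)\Big\},\qquad G_2=\max_j\Big(\mathbf 1[j\le a]-\frac j{4m}-\frac D{L_j}\Big).
$$

If $a\le b$, the vector $(-t,0,L_b)$ has nonpositive residual, so $x_1^*\le0$. If $a>b$, the vector $(-t,t/2,t/2+L_a/8)$ has $G_1\ge3p_bL_b\ge1/2$ and $G_2\ge5/8$. Its residual is nonnegative, so $x_1^*\ge t/2$. An $\epsilon$-solution therefore decides whether $a>b$.

For a fixed query, $G_1$ takes at most three values as $b$ varies. If $z\le0$, the positive part of $p_j(D-L_jz)$ is largest at $j=m$, whatever $b$ is. If $z>0$, let $i$ be the last index with $L_iz<D$; if there is none, then $G_1=0$. For $j<i-1$ we have $p_jD\le p_{i-1}(D-L_{i-1}z)$. So only the cases $b<i$, $b=i$ and $b>i$ can differ.

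Likewise, $G_2$ takes at most three values as $a$ varies. Let $h=\max_j(-j/(4m)-D/L_j)$. If $D/L_a\le1/(4m)$, this maximum is attained at some $j\le a$, so $G_2=1+h$. If $D/L_a\ge3$, action $m$ is better than every $j\le a$, so $G_2=h$. At most one $a$ satisfies neither condition.

A planner using $k$ backups thus has at most $9^k$ transcripts. Suppose that $(a,a)$ and $(a',a')$ with $a>a'$ had the same transcript. Then $(a,a')$ would have it too, because $G_2$ depends only on the first parameter and $G_1$ only on the second. But $(a,a')$ requires a different answer. Hence $9^k\ge m-1$. ∎

### 5.2 The Role of Model Uncertainty in the Undiscounted Limit

Consider a corridor of $n\ge2$ states with a single action. State $n$ is absorbing with reward $1$. From $i<n$ the agent earns nothing, advances to $i+1$ with probability $\theta$, and otherwise returns to state $1$. The belief about $\theta$ is uniform on $[0,1]$, and $\alpha=1$, $\beta=-3$. This problem is $3$-regular. Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$.

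**Proposition 6.** *In the corridor $g(1)=1$, but $(1-\gamma)F^*(1)<2/3$ whenever $H\le\operatorname{tow}(n)$.*

*Proof.* Put $d_i=3(x_i^*-x_1^*)$ and $v_i=x_i^*/t\in[0,1]$. The fixed point equation reads

$$
\phi(d_{i+1})=d_i+3v_i\quad(i<n),\qquad d_1=0,\qquad d_n=3t(1-v_1),
$$

where $\phi(d)=-\log\int_0^1e^{-\theta d}\,\mathrm d\theta$. Since $\phi(d)<0$ for $d<0$, all $d_i$ are nonnegative. For $d>0$ we have $\phi(d)=\log\frac d{1-e^{-d}}$, so $\log d\le\phi(d)\le\log(1+d)$.

The lower bound on $\phi$ gives $d_{i+1}\le e^{d_i+3}$. Thus $d_n$ is bounded independently of $t$, and $v_1\to1$.

If $v_1\ge2/3$, the upper bound gives $d_2\ge e^2-1\ge4$, and then $d_{i+1}\ge e^{d_i}-1\ge2^{d_i}$. Hence $H>t\ge d_n\ge\operatorname{tow}(n)$. ∎

With only five states, the horizon must exceed $2^{65536}$ before the normalized free energy comes within $1/3$ of its limit.

## 6 Discussion and Conclusions

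The convergence theorem of [1] charges a number of backups proportional to the horizon. We have shown that the worst-case dependence is $\log\log H$ for deterministic planners, and that for the Dirichlet beliefs used in [1] there need be no dependence at all.

The closest earlier work is [5]. From it we take the use of strict lower and upper bounds, which goes back to Everett [7], the rounding of gaps with monotone slopes, and the sparse search. Algorithm 1 follows [3, 4] and is related to the balanced points of [2]. Theorems 1 and 3(a) combine these tools with inequality (3). Replacing widely separated numbers by short ones with the same order relations is in the spirit of Frank and Tardos [8], and Proposition 5 ends with the usual fooling-set argument. The main new ingredient is Proposition 4, which confines a bracket to iterated logarithms of the horizon.

Ordinary MDPs given by explicit tables can be solved with a discount-independent number of operations by strongly polynomial linear programming [3]. Undiscounted robust MDPs without chain assumptions are studied in [9, 10]. None of these models has information costs, and it is the unbounded cost of biasing a belief that creates the tower in Section 5.2. We know of no earlier discount-independent polynomial bound, or polynomial-time undiscounted algorithm, for the model of [1].

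The results have limits. Accuracy is relative to $\eta H$, the same ratio that governs the bound in [1], so a fixed absolute error brings back a term $\log H$. Our bounds contain a factor $n$, so value iteration remains preferable when the horizon is short compared with the number of states. Theorems 1 and 2 are self-contained but count only backups, while Theorems 3 and 4 rely on the search theorem quoted from [5]. It remains open whether the backup count of Theorem 2 can be attained with polynomial overhead, and which other families of beliefs allow planning at a cost independent of the horizon.
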